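# Optimal bounds for estimating the local clustering coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with $m$ edges, maximum degree $\Delta$ and arboricity $\alpha$. We study the problem of estimating, within relative error $\varepsilon$ and with probability $1-\delta$, the local clustering coefficients of all vertices that lie in at least $pm$ triangles. For fixed $\varepsilon,\delta,p$, de Lima, da Silva and Vignatti solved it with $O(\log\Delta)$ sampled edges in time $O(\Delta\log\Delta+m)$. We reduce the sample size to $O(\log 2\alpha)$. We reduce the time to $O(\Delta\log(2m/\Delta))$ in their model, and to $O(\alpha\log 2\alpha)$ in expectation when adjacency can be tested in constant time. The algorithms are given neither $\alpha$ nor $\Delta$. We also prove matching lower bounds. In both models, this determines the query complexity up to a constant factor, jointly in $m,\alpha,\Delta,\varepsilon,\delta$ and $p$.

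**Keywords:** clustering coefficient · sampling · arboricity · query complexity.

## 1 Introduction

In many networks, two neighbors of a vertex are likely to be adjacent. The *local clustering coefficient* of Watts and Strogatz [22] measures this tendency at each vertex. Computing it exactly amounts to counting the triangles through every vertex, which is expensive in large graphs.

De Lima, da Silva and Vignatti [17] proposed the following relaxation. Given an accuracy $\varepsilon$, a confidence $\delta$ and a threshold $p$, estimate the coefficients of all vertices that lie in at least $pm$ triangles, where $m$ is the number of edges. These vertices are not known in advance, and all the estimates must be correct simultaneously. We give faster algorithms for this problem and show that their number of accesses to the graph is optimal.

### 1.1 Related Works

The algorithm of de Lima et al. (2022) [17, Theorems 5 and 6] samples
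$$O\Big(\frac1{\varepsilon^2p}\Big(\log\Delta\,\log\frac1p+\log\frac1\delta\Big)\Big)$$
edges and runs in time $O(\Delta\log\Delta+m)$ for fixed parameters. The factor $\log\Delta$ is a bound on a VC-dimension, which they show to be tight. Sarpe and Gionis (2025) [19] study average coefficients over a partition of the vertices. For the partition into singletons, their dimension bound replaces $\Delta$ by the maximum, over all edges, of the smaller endpoint degree. This quantity is at least the arboricity $\alpha$, and can be of order $m$ when $\alpha$ is constant.

Wedge sampling [20] gives additive estimates for prescribed vertices or sets of vertices. Streaming algorithms are due to Kutzkov and Pagh (2013) [16] and Boldrin and Seshadhri (2026) [5]. Tětek (2022) [21] and Censor-Hillel et al. (2024) [8] find the vertices that lie in many triangles by procedures that examine every vertex, using matrix multiplication when the threshold is low.

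Sublinear algorithms are better understood for the total number $T$ of triangles [1, 10, 11, 13]. Bishnu et al. (2026) [3], extending Assadi and Nguyen (2022) [2], place the query complexity between $\Omega(m\alpha\log(1/\delta)/(\varepsilon^2T))$ and $\tilde O(m\alpha\log(1/\delta)/(\varepsilon^3T))$. Gonen et al. (2011) [15] showed that, without adjacency tests, this count cannot in general be estimated in sublinear time. Standard tools also apply to our problem. For fixed parameters, a union bound over all $n$ vertices gives time $O(\sqrt m\log n)$ using triangle samplers [14], and $O(\alpha\log n)$ using the inequality of Chiba and Nishizeki (1985) [9].

We use that inequality and several other known ideas. Pellegrina and Vandin [18] bound a sample size through the sum of the quantities being estimated, and Borassi and Natale [6] divide the failure probability unevenly among vertices. Both works concern betweenness centrality. Our hard graphs adapt the degree-preserving edge switches of Eden and Rosenbaum [12], also used in [2, 3]. Lemma 2 is an instance of the strong direct sum phenomenon of Blais and Brody [4], and the random hiding step in Theorem 4 is the argument of their Lemma 8. We prove both steps in full.

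### 1.2 Our Results

We consider two models. In the *list model*, which is the setting of [17], an algorithm reads degrees and adjacency lists and samples uniform edges. In the *pair model* it may also test whether two vertices are adjacent. Our main result, Corollary 1, is that the query complexity of the problem is
$$\Theta\Big(\min\Big\{m,\ \frac{\Delta}{\varepsilon^2p}\ln\frac{m}{\delta\Delta}\Big\}\Big)\quad\text{in the list model,}\tag{1}$$
$$\Theta\Big(\min\Big\{m,\ \frac{\alpha}{\varepsilon^2p}\ln\frac{\alpha}{p\delta}\Big\}\Big)\quad\text{in the pair model.}\tag{2}$$
The implied constants are absolute. The result holds on the range in Definition 3, which is the whole nontrivial range up to constant factors at its boundaries. Whenever the second term attains the minimum, it is also the optimal running time. For fixed $\varepsilon,\delta,p$, the comparison with [17] is as follows.

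| | de Lima et al. [17] | This paper |
|---|---|---|
| Sampled edges | $O(\log\Delta)$ | $O(\log2\alpha)$ |
| Time, list model | $O(\Delta\log\Delta+m)$ | $O(\Delta\log(2m/\Delta))$ |
| Time, pair model | $O(\Delta\log\Delta+m)$ | $O(\alpha\log2\alpha)$ |
| Planar graphs, pair model | $O(\Delta)$ | $O(1)$ |
| Bounded degree, bound not given | $O(n)$ | $O(1)$ |

The two entries involving $\alpha$ hold in expectation when $\alpha$ is unknown, and in the worst case when it is given. The other entries hold in the worst case. Note that $\Delta\log(2m/\Delta)$ is always $O(m)$, and is $o(m)$ whenever $\Delta=o(m)$.

In Section 3.1 we obtain the sample size by a short counting argument and then prove the lower bounds. In Section 3.2 we present the two algorithms. The first learns its own sample size from the graph. The second uses a different sample size for each edge, which produces the smaller logarithm in (1).

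## 2 Preliminaries

This section fixes the notation and the models of computation. All graphs are simple and have no isolated vertices. We write $[k]=\{1,\dots,k\}$.

### 2.1 Graphs and Local Clustering Coefficient

Let $G=(V,E)$ have $n$ vertices and $m$ edges, so $n\le2m$. A vertex $v$ has neighborhood $N_v$ and degree $d_v$, and lies in $T_v$ triangles. For an edge $e=\{u,w\}$, put
$$N_e=N_u\cap N_w,\qquad d_e^-=\min\{d_u,d_w\},\qquad d_e^+=\max\{d_u,d_w\}.$$

**Definition 1 (Local clustering coefficient).** The local clustering coefficient of a vertex $v$ with $d_v\ge2$ is $l(v)=T_v/\binom{d_v}2$.

The *arboricity* $\alpha$ is the least number of forests that cover $E$. If the vertices can be deleted one at a time so that each has degree at most $k$ when deleted, then $\alpha\le k$. We always have $\alpha\le\Delta$ and $T_v\le\alpha d_v$. Planar graphs have $\alpha\le3$.

**Theorem 1 (see [9]).** *Let $\kappa=\frac1m\sum_{e\in E}d_e^-$. Then $\kappa\le2\alpha$ and $\alpha=O(\sqrt m)$.*

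### 2.2 Sample Complexity and Query Complexity

Throughout, $0<\varepsilon,\delta,p<1$ and $\theta=pm$. A vertex is *heavy* if $T_v\ge\theta$, and $H$ is the set of heavy vertices. This is the condition $l(v)\ge pm/\binom{d_v}2$ of [17].

**Definition 2 (Estimation problem).** An algorithm *solves the estimation problem* on $G$ if, with probability at least $1-\delta$, its output satisfies $|\tilde l(v)-l(v)|\le\varepsilon l(v)$ for all $v\in H$. The output is a list of pairs $(v,\tilde l(v))$, and unlisted vertices have estimate $0$.

Our algorithms compute estimates $\tilde T_v$ and return $\tilde l(v)=\tilde T_v/\binom{d_v}2$, which has the same relative error.

An algorithm knows $V=[n]$ and $m$. In the *list model*, a query returns the degree of a vertex, a specified entry of an arbitrarily ordered adjacency list, or a uniformly random edge. The *pair model* also allows the query "is $\{u,w\}$ an edge?". Queries and arithmetic operations take unit time. Tables indexed by vertices are initialized lazily, at constant cost per access.

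In the list model, $N_e$ can be computed in time $O(d_e^+)$ by reading both lists. In the pair model, time $O(d_e^-)$ suffices, by testing each entry of the shorter list.

We use the following consequence of Bernstein's inequality.

**Theorem 2 (see [7], Chapter 2).** *Let $X$ be a sum of independent random variables with values in $[0,\beta]$. If $Z\ge\mathbb E X$ and $0<\eta\le1$, then*
$$\Pr(|X-\mathbb EX|>\eta Z)\le2\exp\Big(-\frac{\eta^2Z}{3\beta}\Big).$$

## 3 Estimation for the Local Clustering Coefficient

We first bound the number of samples that suffice and the number of queries that are necessary. We then give algorithms that meet the lower bounds.

### 3.1 Range Space and Lower Bound Results

As in [17], the *range* of $v$ is $\tau_v=\{e\in E:v\in N_e\}$, so that $|\tau_v|=T_v$. Few ranges can be large.

**Lemma 1.** $|H|\le2\alpha/p$.

*Proof.* By Theorem 1, $|H|\,pm\le\sum_v|\tau_v|=\sum_e|N_e|\le\sum_ed_e^-\le2\alpha m$. □

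**Theorem 3.** *Let $e_1,\dots,e_r$ be independent uniform edges, with $r\ge\frac3{\varepsilon^2p}\ln\frac{4\alpha}{p\delta}$. Then the estimates $\tilde T_v=\frac mr|\{i:e_i\in\tau_v\}|$ solve the estimation problem.*

*Proof.* We have $\mathbb E\tilde T_v=T_v$. For $v\in H$, Theorem 2 with $\beta=m/r$, $Z=T_v$ and $\eta=\varepsilon$ bounds the failure probability by $2e^{-\varepsilon^2pr/3}\le p\delta/(2\alpha)$. Sum over $H$ using Lemma 1. □

This is the estimator of [17] with a smaller sample. The graphs constructed there to attain the VC-dimension bound have arboricity $O(\log\Delta)$. On those graphs, Theorem 3 replaces $\log\Delta$ by $\log\log\Delta$.

We turn to lower bounds. Let $\mathcal G(m,\alpha,\Delta)$ be the class of graphs with $m$ edges, arboricity at most $\alpha$ and maximum degree at most $\Delta$.

**Definition 3 (Admissible parameters).** The integers $m,\alpha,\Delta$ and the reals $\varepsilon,\delta,p$ are *admissible* if $\varepsilon\le1/4$, $\delta\le1/3$, and
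$$2\le\alpha\le\min\{\Delta,\sqrt m\},\qquad\Delta\le m,\qquad1\le pm\le10^{-4}\min\{m,\alpha\Delta\}.$$
In the list model we also require $\alpha\ge6$.

The conditions on $p$ lose only a constant factor. If $pm>\min\{m,\alpha\Delta\}$, no vertex is heavy. If $pm<1$, the problem is the same as for $p=1/m$.

We reduce from the following *row problem*. Let $1\le h\le k$ be integers and let $K=2k+h$. The input is a matrix $y\in\{0,1\}^{R\times K}$ in which each row has *weight* (number of ones) $k$ or $k+h$. The task is to output all $R$ weights.

**Lemma 2.** *Let $\delta\le1/3$ and $L=\ln(R/\delta)$. An algorithm that solves the row problem with probability at least $1-\delta$ on every input reads $\Omega(R\min\{k,(k/h)^2L\})$ entries in expectation on some input.*

*Proof.* We may assume $\delta\le1/50$, by taking the most frequent output of a constant number of runs. Put
$$q=\min\Big\{\frac k2,\ \frac{k^2L}{2500\,h^2}\Big\},$$
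and suppose that the expected number of reads is at most $Rq/20$ on every input.

Draw the rows independently. Each has weight $k$ or $k+h$ with equal probability, and its ones are placed uniformly. Given the weights and the previous answers, the unread entries of a row are uniformly arranged. We may therefore assume that each row is read from left to right. This does not change the joint distribution of the weights, the output and the number of entries read.

*Most rows have balanced prefixes.* Fix a row and condition on its weight. Let $S_t$ be the number of ones minus the number of zeros among its first $t$ entries. Put $\mu=S_K/K=\pm h/K$ and $D_t=S_t-t\mu$. Then
$$\mathbb E[D_{t+1}\mid\text{first $t$ entries}]=D_t\,\frac{K-t-1}{K-t},$$
so $D_t/(K-t)$ is a martingale for $t<K$. The entries are negatively correlated, so $\mathbb ED_t^2\le t$. Since $q\le K/4$, the maximal inequality for martingales gives
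$$\Pr\Big(\max_{t\le q}|D_t|\ge6\sqrt q\Big)\le\frac{K^2}{36q}\cdot\frac q{(K-q)^2}\le\frac4{81}<\frac1{20}.$$

Call the row *regular* if this event does not occur. By Markov's inequality, the probability that more than $R/4$ rows are irregular is at most $1/5$. The probability that more than $R/4$ rows receive more than $q$ reads is also at most $1/5$. Hence, with probability at least $3/5$, at least $R/2$ rows are regular and receive at most $q$ reads.

*Such rows remain uncertain.* Suppose that the algorithm has seen $i$ ones and $j$ zeros in such a row. Then $i+j\le q\le k/2$. The logarithm of the likelihood ratio of weight $k+h$ to weight $k$ is
$$\Lambda=\sum_{x=0}^{i-1}\ln\Big(1+\frac h{k-x}\Big)-\sum_{x=0}^{j-1}\ln\Big(1+\frac h{k-x}\Big).$$
Using regularity and $L\ge1$,
$$|\Lambda|\le\frac{2h}k|i-j|\le\frac{2h}k\Big(\frac{qh}{2k}+6\sqrt q\Big)\le\frac L{2500}+\frac{12\sqrt L}{50}\le\frac L4.$$

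*Some weight is guessed incorrectly.* Condition on the transcript, meaning the coins of the algorithm and the answers it received. This fixes a prefix of each row, so the rows remain independent. In a row with $|\Lambda|\le L/4$, each of the two weights has conditional probability at least $e^{-L/4}/2$. With probability at least $3/5$ the transcript has at least $R/2$ such rows. For these transcripts the conditional success probability is at most
$$\big(1-\tfrac12e^{-L/4}\big)^{R/2}\le\exp\big(-\tfrac14R^{3/4}\delta^{1/4}\big)\le1-\tfrac18\delta^{1/4}.$$
The algorithm thus fails with probability at least $\frac3{40}\delta^{1/4}$. This exceeds $\delta$ when $\delta\le1/50$, a contradiction. □

We now construct the hard graphs for given admissible parameters. Let $b=\lceil\alpha/20\rceil$ in the pair model and $b=\lceil\Delta/100\rceil$ in the list model. Put
$$k=\lceil\theta/b\rceil,\qquad h=\lceil3\varepsilon k\rceil,\qquad K=2k+h,\qquad g=\lceil b/K\rceil,\qquad s=Kg.$$
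Then $1\le h\le k$, $K\le3k$ and $b\le s\le b+3k$.

A *block* contains disjoint independent sets $U,W,B$, with $|B|=b$. Every vertex of $B$ is adjacent to all of $U\cup W$. Each $u\in U$ owns $s$ *cells* $(u,j,i)$, with $j\in[K]$ and $i\in[g]$. The $g$ cells with the same $u$ and $j$ form a *group*. Each cell $c$ has two private vertices $z_c,z'_c$ and a *partner* $w(c)\in W$. The size $a=|U|$ and the partners depend on the model.

- In the pair model, $a=b$, $W=\{w_{j,i}:j\in[K],i\in[g]\}$ and $w(u,j,i)=w_{j,i}$.
- In the list model, $a=K$, $W=\{w_j:j\in[K]\}$ and $w(u,j,i)=w_j$.

A cell $c$ of $u$ is either *on* or *off*. If it is on, it contributes the edges $\{u,w(c)\}$ and $\{z_c,z'_c\}$. If it is off, it contributes $\{u,z_c\}$ and $\{w(c),z'_c\}$. At most one cell of each group is on, so the graph is simple. The degrees do not depend on the states of the cells.

A block has $2as+b(a+|W|)\le4as$ edges. Take $\lfloor m/(4as)\rfloor$ disjoint blocks, and add isolated edges until there are exactly $m$ edges. Let $R$ be the total number of vertices in the sets $U$.

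**Claim.** *We have $4as\le m$, and hence $R\ge m/(8s)$. Every graph so constructed belongs to $\mathcal G(m,\alpha,\Delta)$. Moreover, $R\ge(\alpha/p)^{1/3}/1120$ in the pair model, and $R\ge m/\Delta$ in the list model.*

*Proof.* Admissibility gives $m\ge10^4$ and $\Delta^2\ge\alpha\Delta\ge10^4$.

In the pair model, $b\le\alpha/20+1\le0.06\min\{\Delta,\sqrt m\}$ and $s\le4b+3\theta/b$. Thus $4as\le16b^2+12\theta\le m$. The maximum degree is $s+b\le5b+60\theta/\alpha\le\Delta$. Deleting the vertices of degree one, then $W$, then $U$ and then $B$ shows that the arboricity is at most $2b\le\alpha$. Finally,
$$R\ge\frac m{8s}\ge\frac1{56}\min\Big\{\frac mb,\frac bp\Big\}.$$
Here $b/p\ge\alpha/(20p)$. Also $m/b\ge\sqrt m\ge(\alpha/p)^{1/3}$, because $\alpha\le\sqrt m$ and $1/p\le m$.

In the list model, $b\le\Delta/50$ and $k\le\lceil\alpha/100\rceil\le b$, so $s\le4b$. Thus $4as\le48kb\le48(\theta+b)\le m$. The vertices of $U\cup W$ have degree $s+b$ and those of $B$ have degree $2K$. Both values are at most $6b\le\Delta$. Deleting the vertices of degree one, then $B$, and then the remaining $2K$ vertices of each block shows that the arboricity is at most $2K\le6\lceil\alpha/100\rceil\le\alpha$. Finally, $R\ge m/(32b)\ge m/\Delta$. □

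**Theorem 4.** *Let the parameters be admissible. Suppose that an algorithm solves the estimation problem on every graph of $\mathcal G(m,\alpha,\Delta)$ with at most $Q$ queries in expectation. Then*
$$Q=\Omega\Big(\min\Big\{m,\frac\Delta{\varepsilon^2p}\ln\frac m{\delta\Delta}\Big\}\Big)\quad\text{and}\quad Q=\Omega\Big(\min\Big\{m,\frac\alpha{\varepsilon^2p}\ln\frac\alpha{p\delta}\Big\}\Big)$$
*in the list model and the pair model, respectively.*

*Proof.* Let $y$ be an input of the row problem, with rows indexed by the $R$ vertices of the sets $U$. In every group $(u,j)$, choose a *secret* cell uniformly and independently. Turn it on if $y_{uj}=1$, and leave all other cells off.

*The estimates determine the weights.* A triangle through $u\in U$ consists of $u$, a vertex of $B$, and the partner of a cell of $u$ that is on. So $T_u$ is $b$ times the weight of row $u$. In particular $T_u\ge bk\ge\theta$, and $u$ is heavy. The degree of $u$ is known, and $(1+\varepsilon)k<(1-\varepsilon)(k+h)$. Hence a correct output reveals all the weights.

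*Each query inspects at most one cell.* Give each cell a fixed position in the adjacency list of each of its four vertices, and two fixed positions in an array of all edges. A degree query then depends on no cell, while a neighbor query or a random edge depends on at most one. In the pair model, distinct cells of $u$ have distinct partners, so an adjacency test also depends on at most one cell. We simulate the algorithm and read $y_{uj}$ only when the secret cell of group $(u,j)$ is first inspected.

*Few entries are read.* Suppose that $t<g/2$ cells of a group have been inspected and none is secret. Given the history, a new cell of that group is secret with probability $1/(g-t)\le2/g$. Such inspections cause at most $2Q/g$ reads in expectation. Every other read occurs in a group in which at least $g/2$ cells have been inspected, and the expected number of these groups is at most $2Q/g$. The simulation therefore reads at most $4Q/g$ entries in expectation.

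Let $L=\ln(R/\delta)>1$. Either $h=1$, in which case $(k/h)^2L\ge k$, or $h\le6\varepsilon k$. In both cases Lemma 2 gives
$$Q=\Omega\Big(Rgk\,\min\Big\{1,\frac L{\varepsilon^2k}\Big\}\Big).$$
By the Claim, $Rgk\ge Rs/3\ge m/24$. If $k=1$, this gives $Q=\Omega(m)$. Otherwise $k\le2pm/b$. In either case,
$$Q=\Omega\Big(\min\Big\{m,\frac{bL}{\varepsilon^2p}\Big\}\Big).$$
In the list model, $b\ge\Delta/100$ and $L\ge\ln\frac m{\delta\Delta}$. In the pair model, $b\ge\alpha/20$ and $\ln\frac\alpha{p\delta}\le3L+3\ln1120=O(L)$. □

### 3.2 Algorithms

The sample size in Theorem 3 depends on $\alpha$, which is usually unknown. Algorithm 1 does not need it. Its first round finds at least half of the heavy vertices, and so yields an upper bound on their number. The second round uses this bound to find all of them. The third round computes the estimates. In both algorithms the samples are independent and the counters $\tilde T_v$ start at zero.

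**Algorithm 1:** threeRoundEstimation($G,\varepsilon,\delta,p$)

```
1  r₀ ← ⌈(1/p) ln(6/δ)⌉
2  C₀ ← union of the sets N_e over r₀ uniform edges e
3  r₁ ← ⌈(1/p) ln(6(|C₀|+1)/δ)⌉
4  C₁ ← union of the sets N_e over r₁ new uniform edges e
5  r₂ ← ⌈(3/(ε²p)) ln(6(|C₁|+1)/δ)⌉
6  repeat r₂ times
7      draw a uniform edge e
8      for each v ∈ N_e ∩ C₁ do  T̃_v ← T̃_v + m/r₂
9  return (v, 2T̃_v/(d_v(d_v−1))) for each v ∈ C₁
```

**Theorem 5.** *Algorithm 1 solves the estimation problem. More precisely, with probability at least $1-\delta$, every heavy vertex satisfies $|\tilde T_v-T_v|\le\varepsilon T_v$ and every other vertex satisfies $\tilde T_v\le(1+\varepsilon)\theta$.*

*Proof.* A heavy vertex is missing from $C_0$ with probability at most $(1-p)^{r_0}\le\delta/6$. By Markov's inequality, $|H\setminus C_0|>|H|/2$ has probability at most $\delta/3$. Outside this event, $|H|\le2|C_0|$.

Condition on such a set $C_0$. Some heavy vertex is missing from $C_1$ with probability at most $|H|e^{-pr_1}\le\delta/3$.

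Now condition on $C_1$. For $v\in C_1$, apply Theorem 2 with $\beta=m/r_2$, $\eta=\varepsilon$ and $Z=\max\{T_v,\theta\}$. The probability that $|\tilde T_v-T_v|>\varepsilon\max\{T_v,\theta\}$ for some $v\in C_1$ is at most $2|C_1|e^{-\varepsilon^2pr_2/3}\le\delta/3$. Vertices outside $C_1$ have estimate zero. The three failure probabilities sum to at most $\delta$. □

**Theorem 6.** *Algorithm 1 samples $O(\frac1{\varepsilon^2p}\ln\frac{2\alpha}{p\delta})$ edges in expectation. In the pair model its expected running time is $O(\frac\alpha{\varepsilon^2p}\ln\frac{2\alpha}{p\delta})$. In both models its worst-case running time is $O(\frac\Delta{\varepsilon^2p}\ln\frac{2\Delta}{p\delta})$.*

*Proof.* Let $Y=2\alpha/(p\delta)$. A uniform edge satisfies $\mathbb E|N_e|\le\mathbb Ed_e^-\le2\alpha$. Since $r_0=O(p^{-1}\ln Y)$, we have $\mathbb E|C_0|\le2\alpha r_0=O(Y\ln Y)$. Jensen's inequality gives $\mathbb Er_1=O(p^{-1}\ln Y)$.

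The size of each round is fixed before its edges are drawn. Hence $\mathbb E|C_1|\le2\alpha\,\mathbb Er_1=O(Y\ln Y)$, and Jensen's inequality gives $\mathbb Er_2=O(\varepsilon^{-2}p^{-1}\ln Y)$. For the same reason, the expected time in the pair model is $O(\alpha\,\mathbb E[r_0+r_1+r_2])$.

In every execution $|C_i|\le\Delta r_i$, and each sample costs $O(\Delta)$ in either model. The same calculation then gives the worst-case bound. □

In the list model, an edge with an endpoint of large degree is expensive to process. Algorithm 2 samples such edges less often. They can contribute substantially only to vertices of fairly large degree. There are few such vertices, so each can be allowed a larger failure probability. For $x\in[m]$, define the nonincreasing function
$$r(x)=\Big\lceil\frac{12}{\varepsilon^2p}\ln\frac{16m}{\varepsilon p\delta x}\Big\rceil.$$

**Algorithm 2:** degreeGradedEstimation($G,\varepsilon,\delta,p$)

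```
1  for i ← 1 to r(1) do
2      draw a uniform edge e and set x ← d_e⁺
3      if i ≤ r(x) then
4          compute N_e
5          for each v ∈ N_e with x ≤ 4d_v/(εp) do  T̃_v ← T̃_v + m/r(x)
6  return (v, 2T̃_v/(d_v(d_v−1))) for each v with T̃_v > 0
```

**Theorem 7.** *With probability at least $1-\delta$, Algorithm 2 satisfies $|\tilde T_v-T_v|\le\varepsilon\max\{T_v,\theta\}$ for all $v\in V$. In particular, it solves the estimation problem.*

*Proof.* Fix $v$, and let $\tau'_v=\{e\in\tau_v:d_e^+\le4d_v/(\varepsilon p)\}$. The degrees sum to $2m$, so at most $\varepsilon\theta/(2d_v)$ vertices have degree above $4d_v/(\varepsilon p)$. Each of them is an endpoint of at most $d_v$ edges of $\tau_v$. Therefore
$$0\le T_v-|\tau'_v|\le\varepsilon\theta/2.\tag{3}$$

An edge $e\in\tau'_v$ can contribute to $\tilde T_v$ in exactly $r(d_e^+)$ iterations. In each of them it is drawn with probability $1/m$, and then adds $m/r(d_e^+)$. No other edge contributes, so $\mathbb E\tilde T_v=|\tau'_v|$.

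Let $\lambda_v=\ln\frac{4m}{\delta d_v}$. Every $e\in\tau'_v$ has $r(d_e^+)\ge12\lambda_v/(\varepsilon^2p)$. Thus $\tilde T_v$ is a sum of independent variables, one per iteration, each at most $\beta=\varepsilon^2\theta/(12\lambda_v)$. Theorem 2 with $\eta=\varepsilon/2$ and $Z=\max\{T_v,\theta\}$ gives
$$\Pr\Big(\big|\tilde T_v-|\tau'_v|\big|>\frac{\varepsilon Z}2\Big)\le2e^{-\lambda_v}=\frac{\delta d_v}{2m}.$$
These probabilities sum to $\delta$ over all vertices. Together with (3), this proves the theorem. □

**Theorem 8.** *In the list model, Algorithm 2 has worst-case running time $O(\frac\Delta{\varepsilon^2p}\ln\frac{2m}{\varepsilon p\delta\Delta})$, where $\Delta\le m$ is any upper bound on the degrees.*

*Proof.* Let $c_i=|\{x\in[\Delta]:i\le r(x)\}|$, which is at least $1$ in every iteration. If line 4 is executed in iteration $i$, then $i\le r(x)$ for every $x\le d_e^+$, so $d_e^+\le c_i$. Hence iteration $i$ takes time $O(c_i)$. Since $\sum_{x=1}^\Delta\ln(\Delta/x)\le\Delta$,
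$$\sum_ic_i=\sum_{x=1}^\Delta r(x)\le\Delta+\frac{12\Delta}{\varepsilon^2p}\Big(1+\ln\frac{16m}{\varepsilon p\delta\Delta}\Big).\qquad\square$$

The upper and lower bounds now combine into the main result.

**Corollary 1.** *For admissible parameters, the optimal expected number of queries for the estimation problem on $\mathcal G(m,\alpha,\Delta)$ is (1) in the list model and (2) in the pair model. When the second term attains the minimum, the optimal expected running time has the same order.*

*Proof.* The lower bounds are Theorem 4. Any algorithm can be limited to $O(m)$ queries: after $m$ queries, read the whole graph and answer further queries from the copy. So (2) follows from Theorems 5 and 6.

If $\Delta/(\varepsilon^2p)>m$, then (1) is $\Theta(m)$ and the same limit applies. Otherwise $1/(\varepsilon p)\le m/\Delta$, so $\ln\frac{2m}{\varepsilon p\delta\Delta}=O(\ln\frac m{\delta\Delta})$, and (1) follows from Theorems 7 and 8. The last assertion holds because Theorems 6 and 8 bound the running time. □

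The sample size of Theorems 3 and 6 is also optimal, whatever estimator is used.

**Corollary 2.** *Let the parameters be admissible, with $\frac\alpha{\varepsilon^2p}\ln\frac\alpha{p\delta}\le m$. Consider an algorithm that sees only uniform edges $e$, their sets $N_e$, and the degrees of the vertices involved. If it solves the estimation problem on $\mathcal G(m,\alpha,\Delta)$, then on some graph it samples $\Omega(\frac1{\varepsilon^2p}\ln\frac\alpha{p\delta})$ edges in expectation.*

*Proof.* In the pair model, each sample can be simulated with $O(d_e^-)$ queries. By Theorem 1 and Wald's identity, the expected number of queries is $O(\alpha)$ times the expected number of samples. Apply Theorem 4. □

When a bound on the arboricity is available, the running time in the pair model can be guaranteed in every execution.

**Corollary 3.** *If an upper bound $\alpha$ on the arboricity is given, the estimation problem can be solved in the pair model in worst-case time $O(\frac\alpha{\varepsilon^2p}\ln\frac{2\alpha}{p\delta})$.*

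*Proof.* Draw $r=\lceil\frac{12}{\varepsilon^2p}\ln\frac{8\alpha}{p\delta}\rceil$ edges and discard those with $d_e^->4\alpha/(\varepsilon p)$. If the values $d_e^-$ of the remaining samples sum to more than $4\alpha r$, stop and fail. Otherwise, add $m/r$ to $\tilde T_v$ for each remaining sample $e$ and each $v\in N_e$. This takes time $O(\alpha r)$.

By Theorem 2 with $\beta=4\alpha/(\varepsilon p)$, $Z=2\alpha r$ and $\eta=1$, the probability of stopping is at most $2e^{-\varepsilon pr/6}\le\delta/2$.

Consider the estimates that would be computed without the stopping rule. By Theorem 1, at most $\varepsilon\theta/2$ edges of $G$ have $d_e^->4\alpha/(\varepsilon p)$, so $0\le T_v-\mathbb E\tilde T_v\le\varepsilon\theta/2$. For a heavy vertex, Theorem 2 bounds the probability of $|\tilde T_v-\mathbb E\tilde T_v|>\varepsilon T_v/2$ by $2e^{-\varepsilon^2pr/12}\le p\delta/(4\alpha)$. By Lemma 1, these probabilities sum to at most $\delta/2$. □

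We end with the two graph classes treated separately in [17].

**Corollary 4.** *On planar graphs in the pair model, and on graphs of bounded degree in either model, the estimation problem can be solved in worst-case time $O(\frac1{\varepsilon^2p}\ln\frac2{p\delta})$. The degree bound need not be given.*

*Proof.* For planar graphs, apply Corollary 3 with $\alpha=3$. For bounded degree, apply the last assertion of Theorem 6. □

## 4 Conclusion

We determined, up to constant factors, how many queries are needed to estimate the local clustering coefficients of all vertices in at least $pm$ triangles. With adjacency tests the answer is governed by the arboricity, and without them by the maximum degree. The logarithmic factors are necessary in both cases.

The algorithms also have optimal running time whenever the second term in (1) or (2) is at most $m$. For lower thresholds, $\Theta(m)$ queries are necessary and sufficient, but our results do not determine the best running time. Matrix multiplication methods such as those of [8, 21] become relevant in that regime.
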